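\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{\bf Stable Equilibria and the Onset of Multistability\\ in Self-Attention Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stable equilibria of single-head self-attention dynamics on the sphere, for a symmetric value matrix $V$ with eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_d$, $\lambda_1>0$, and arbitrary query and key matrices $Q,K$. If no token has a vanishing attention output, then the tokens of a stable equilibrium, however they are clustered, span a dominant invariant subspace of $V$. For $V$ positive definite with distinct eigenvalues, the subspaces that occur are exactly the principal ones. We then ask how large $\|Q^TK\|$ must be for a stable equilibrium other than consensus to exist, for some number of tokens. This threshold is positive if and only if $\lambda_2>0$, and it equals $\operatorname{artanh}(\lambda_2/\lambda_1)$ when $|\lambda_d|\le\lambda_2$ and $\lambda_2/\lambda_1$ is small enough. We also show that polygonal equilibria, previously stated to be always unstable, can be stable.
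\end{abstract}

\section{Introduction}

When the layers of a transformer \cite{vaswani} are read as time, its tokens become agents on a sphere, coupled through the attention matrix \cite{geshkovski}. The attractors of this system describe what can remain of a prompt after many layers. In the isotropic model $Q^TK=\beta I$, $V=I$, the system is a gradient flow, and for $\beta>0$ and $d\ge3$ almost all trajectories reach consensus \cite{markdahl,criscitiello}.

Altafini \cite{altafini} showed that a symmetric value matrix with a simple principal eigenvalue leads to a richer picture. He divided the equilibria into consensus, bipartite consensus, polygonal and clustering equilibria. His main result (Theorem~2 of \cite{altafini}) states that a consensus is stable only along the principal eigenvector, gives a system of inequalities for bipartite consensus, and states that polygonal equilibria are unstable. It does not cover clustering equilibria. It therefore cannot exclude multistability for any given weights, and it does not predict which eigenvectors of $V$ the attractors use.

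Several papers have followed. The classification was carried to discrete time in \cite{altafini2,li}, and is surveyed in \cite{overview}. Kuehn and Yoon \cite{kuehn} treated the gradient case $Q^TK=V$. They gave stability criteria for equilibria lying on one eigenvector, and global selection results for tokens in a cone and for two tokens. For causal attention, where the Jacobian is block triangular, Yi \cite{yi} constructed stable clusters away from the eigenvectors of $V$. We know of no earlier result that constrains stable clustering equilibria of full attention for general $Q$ and $K$.

This paper gives two such results. The first, Theorem~\ref{thm:class}, concerns the location of stable equilibria. If no token has zero attention output, the tokens span an invariant subspace of $V$, and no positive eigenvalue left out of this subspace exceeds the modulus of an eigenvalue in it. Thus the alignment with eigenvectors seen in \cite{altafini} extends to clusters, as alignment with a principal subspace. Conversely, when the positive eigenvalues are distinct, each of their principal subspaces carries a stable equilibrium for suitable $Q,K$. The theorem also puts the bipartite criterion in closed form and corrects the statement of \cite{altafini} on polygonal equilibria.

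The second result, Theorem~\ref{thm:onset}, concerns equilibria of every class. If $\lambda_2>0$ and $\|Q^TK\|$ is below an explicit constant independent of the number of tokens, then the two principal consensus points are the only stable equilibria. If $\lambda_2\le0$, no such constant exists. When $\lambda_2$ is second in modulus and small compared with $\lambda_1$, we find the best constant exactly: it is given by $\tanh\|Q^TK\|=\lambda_2/\lambda_1$.

The main tools are Hopf's inequality for positive matrices \cite{hopf} and Kahan's estimates for nearly Hermitian matrices \cite{kahan}. Two ingredients have precedents in \cite{yi}. Our converse construction starts from a chain of tokens whose first link is Yi's off-axis configuration. Yi also observed that an unused eigenvector with a large eigenvalue destabilizes that configuration, which is a causal instance of the mechanism in Lemma~\ref{lem:transversal}.

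\paragraph*{Notation}
$\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ the Frobenius norm. For a square matrix $Y$, $\rho[Y]$ is the spectral radius and $\alpha[Y]$ the largest real part of an eigenvalue. For Hermitian $S$, $\mu_{\max}[S]$ is the largest eigenvalue. A bar denotes the average over tokens, as in $\bar u=\frac1n\sum_iu_i$.

\section{Model formulation}

Let $d,n\ge2$. The tokens $x_1,\dots,x_n\in\mathbb S^{d-1}$ obey
\begin{equation}\label{eq:model}
\dot x_i=P_iVm_i,\qquad m_i=\sum_{j=1}^nA_{ij}x_j,\qquad
A_{ij}=\frac{e^{x_i^TBx_j}}{\sum_{l}e^{x_i^TBx_l}},
\end{equation}
where $P_i=I-x_ix_i^T$ and $B=Q^TK$. The matrix $B$ is an arbitrary real $d\times d$ matrix, and we write $b=\|B\|$. We keep the standing assumption of \cite{altafini}.

\begin{assumption}\label{ass}
$V$ is symmetric, with eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_d$, $\lambda_1>0$, and orthonormal eigenvectors $v_1,\dots,v_d$.
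\end{assumption}

Let $F$ be the Jacobian of \eqref{eq:model} at an equilibrium, acting on the tangent space $\bigoplus_ix_i^\perp$. We equip this space with the inner product $\langle u,u'\rangle=\frac1n\sum_iu_i^Tu_i'$; the factor $\frac1n$ does not affect operator or Frobenius norms. The equilibrium is \emph{exponentially stable} if $\alpha[F]<0$ and \emph{spectrally stable} if $\alpha[F]\le0$. Every Lyapunov stable equilibrium is spectrally stable. We prove all necessary conditions under spectral stability, the weakest of these notions.

\section{Nearly symmetric matrices}

The matrix $F$ is not symmetric, and its size grows with $n$. We need conditions under which a positive eigenvalue of a symmetric matrix survives a nonsymmetric perturbation. The first lemma is classical; part~1 goes back to Kahan \cite{kahan}.

\begin{lemma}\label{lem:kahan}
Let $S$ be Hermitian of size $N$ and let $E$ be any matrix of the same size.
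\begin{enumerate}
\item $\alpha[S+E]\ge\mu_{\max}[S]-\min\{2\|E\|_F,\ (1+\lceil\log_2N\rceil)\|E\|\}$.
\item If $S$ has at most $k$ distinct eigenvalues, then $\alpha[S+E]\ge\mu_{\max}[S]-(2k-1)\|E\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $S+E$ in upper triangular Schur form. Its Hermitian part has top eigenvalue at least $\mu_{\max}[S]-\|E\|$ and diagonal entries at most $\alpha[S+E]$. Above the diagonal it agrees with $Z=(E-E^*)/2$. Its off-diagonal part therefore has norm at most $\|Z\|_F$. Repeated bisection of the index set also writes this part as a sum of $\lceil\log_2N\rceil$ matrices of norm at most $\|Z\|$. This proves part~1.

For $0\le t\le1$, the spectrum of $S+tE$ lies in the discs of radius $\|E\|$ centered at the eigenvalues of $S$. By continuity, the connected component containing $\mu_{\max}[S]$ contains an eigenvalue of $S+E$. It consists of at most $k$ discs, which proves part~2.
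\end{proof}

The next lemma allows a dissipative summand that is far from symmetric.

\begin{lemma}\label{lem:dilation}
For all $M,\delta>0$ there is $\varepsilon>0$ with the following property, in every dimension. Let $Y=(S\oplus D)+E$ be real, with $S$ symmetric, $\mu_{\max}[S]\ge\delta$, $D+D^T\preceq0$, $\|S\|,\|D\|\le M$ and $\|E\|_F\le\varepsilon$. Then $\alpha[Y]>0$.
\end{lemma}

\begin{proof}
Moving the negative part of $S$ into $D$, we may assume $S\succeq0$. The matrix $C=e^D$ is a contraction. By Duhamel's formula, $e^Y=(e^S\oplus C)+R$ with $\|R\|_F=O(\varepsilon)$, where constants depend only on $M$. By Egerv\'ary's dilation theorem \cite{egervary}, for each $k$ there is a unitary $U_k$ on a larger finite-dimensional space such that $C^j=PU_k^jP$ for $0\le j\le k$. Here $P$ is the orthogonal projection onto the space on which $C$ acts.

Put $W_k=e^S\oplus U_k$ and $T_k=W_k+R$, extending $R$ by zero. Since $\|W_k^{-1}\|\le1$, all eigenvalues of $T_k$ have modulus at least $1-O(\varepsilon)$, and $\|T_k^{-1}-W_k^{-1}\|_F=O(\varepsilon)$. The matrix $W_k+W_k^{-1}$ is Hermitian with top eigenvalue at least $2\cosh\delta$. Lemma~\ref{lem:kahan}, applied to $T_k+T_k^{-1}$, gives an eigenvalue $z_k$ of $T_k$ with $|z_k|+|z_k|^{-1}\ge2\cosh\delta-O(\varepsilon)$. For small $\varepsilon$, these two bounds force $|z_k|\ge e^{\delta/2}$.

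Let $(a,u)$ be a corresponding eigenvector and put $q=(a,Pu)$. Then
\[
(z_k-e^S)a=(Rq)_1,\qquad u=(z_k-U_k)^{-1}(Rq)_2 .
\]
So $q\ne0$, and we normalize $\|q\|=1$. By the Neumann series, $P(z-U_k)^{-1}P\to(z-C)^{-1}$ uniformly on $|z|\ge e^{\delta/2}$. A convergent subsequence of $(z_k,q)$ thus yields $e^Yq=zq$ with $|z|>1$.
\end{proof}

\section{Self-attention dynamics}

\subsection{Equilibria}

A configuration is an equilibrium exactly when
\begin{equation}\label{eq:equil}
Vm_i=\gamma_ix_i,\qquad i=1,\dots,n,
\end{equation}
for some scalars $\gamma_i$. Let $\Gamma=\diag(\gamma_i)$, let $X$ be the $n\times d$ matrix with rows $x_i^T$, and let $\X=\spn(x_1,\dots,x_n)$. We call the equilibrium \emph{regular} if all $\gamma_i\ne0$. As in \cite{altafini}, it is \emph{polygonal} if all $\gamma_i=0$, and a \emph{bipartite consensus} if $n_1\ge1$ tokens equal $v_k$ and the other $n_2\ge1$ equal $-v_k$. The two points $x_i\equiv v_1$ and $x_i\equiv-v_1$ are the \emph{principal consensus} points.

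\begin{lemma}\label{lem:jac}
At an equilibrium,
\begin{equation}\label{eq:jac}
(Fu)_i=-\gamma_iu_i+\sum_jA_{ij}P_iV\Big(u_j+\big(u_i^TBx_j+x_i^TBu_j\big)x_j\Big).
\end{equation}
\end{lemma}

\begin{proof}
The variation of $m_i$ is $\sum_jA_{ij}\big(u_j+(u_i^TBx_j+x_i^TBu_j)(x_j-m_i)\big)$, and $P_iVm_i=0$. By \eqref{eq:equil}, the variation of $P_i$ contributes $-\gamma_iu_i$.
\end{proof}

At a consensus along $v_k$, \eqref{eq:jac} has the eigenvalues $\lambda_j-\lambda_k$, $j\ne k$, and $-\lambda_k$. We recover the fact, proved in \cite{altafini}, that the principal consensus points are exponentially stable and that no other consensus is spectrally stable.

\begin{lemma}\label{lem:perron}
At a regular equilibrium, $V\X=\X$. If $Vw=\theta w$ and $Xw\ne0$, then $\theta\neq0$ and $Xw$ is an eigenvector of $\Gamma^{-1}A$ with eigenvalue $1/\theta$. If $\Gamma\succ0$, the eigenvalues $\mu_1=\rho,\mu_2,\dots,\mu_n$ of $\Gamma^{-1}A$, where $\rho=\rho[\Gamma^{-1}A]$, satisfy
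\begin{equation}\label{eq:hopf}
|\mu_k|\le\rho\tanh b\quad(k\ge2),\qquad\sum_k|\mu_k|\le e^{2b}\rho .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:equil}, $\X\subseteq V\X$, and equality follows by counting dimensions. Multiplying \eqref{eq:equil} by $w^T$ gives $\theta AXw=\Gamma Xw$.

Let $\Gamma\succ0$. Then $M=\Gamma^{-1}A=DG$, with $D$ positive diagonal and $G_{ij}=e^{x_i^TBx_j}$. Hopf's inequality \cite{hopf,eveson} states that if a positive matrix satisfies $M_{ik}M_{jl}\le\kappa^2M_{il}M_{jk}$ for all indices, then its eigenvalues other than $\rho$ have modulus at most $\frac{\kappa-1}{\kappa+1}\rho$. Here the cross ratio is $e^{(x_i-x_j)^TB(x_k-x_l)}\le e^{4b}$, so $\kappa=e^{2b}$ gives the first bound.

For the second, write $G=\sum_{k\ge0}\Phi_kB^{\otimes k}\Phi_k^T/k!$, where $\Phi_k$ has the unit rows $(x_i^{\otimes k})^T$. Since $\|D^{1/2}\Phi_k\|_F^2=\tr D$, the trace norm of $D^{1/2}GD^{1/2}$ is at most $e^b\tr D$. This matrix is similar to $M$, so $\sum_k|\mu_k|\le e^b\tr D$. Finally $G_{ij}\ge e^{-b}$ gives $\rho\ge e^{-b}\tr D$.
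\end{proof}

\subsection{Stability analysis}

Write $\mathcal E_r=\spn(v_1,\dots,v_r)$ and $\beta_k=v_k^TBv_k$, and set $\lambda_{d+1}=0$. Put $\kappa_1=\max\{\lambda_2,0\}/\lambda_1$ and, if $\lambda_d<0$, $\kappa_d=\lambda_1/|\lambda_d|$.

\begin{theorem}\label{thm:class}
Under Assumption~\ref{ass}, the following statements hold for \eqref{eq:model}.
\begin{enumerate}
\item At a regular, spectrally stable equilibrium, $\X$ is invariant under $V$. Let $\theta_1,\dots,\theta_r$ be the eigenvalues of $V$ on $\X$, ordered by decreasing modulus. Every eigenvalue $\lambda>0$ of $V$ on $\X^\perp$ satisfies
\begin{equation}\label{eq:select}
\lambda\le|\theta_r|,\qquad\sum_{k=1}^r\frac{\lambda}{|\theta_k|}\le e^{2b}.
\end{equation}
Moreover, $\lambda\le|\theta_r|\tanh b$, unless the tokens lie in an open hemisphere and either $r=1$ or $|\theta_r|\le|\theta_{r-1}|\tanh b$. In particular, if $V\succeq0$ then $\X=\mathcal E_r$ (for a suitable eigenbasis, if eigenvalues repeat).

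\item Conversely, let $\lambda_1>\dots>\lambda_r>\max\{\lambda_{r+1},0\}$ and $n\ge r$. For some $B$ there are at least $n!/(n-r+1)!$ regular, exponentially stable equilibria with $r$ clusters and $\X=\mathcal E_r$.

\item Let $\lambda_2\ge0$ or $n_1,n_2\ge2$. A bipartite consensus along $v_k$ is exponentially stable if and only if
\begin{itemize}
\item either $k=1$ and $\beta_1>0$, or $k=d$, $\lambda_d$ is negative and simple, and $\beta_d<0$; and
\item $\displaystyle\frac12\Big(\frac{n_1}{n_2}+\frac{n_2}{n_1}\Big)<\cosh2\beta_k-\kappa_k\sinh2|\beta_k|$.
\end{itemize}

\item Let $d\ge4$ be even, let $n$ be a multiple of $d$, and let $V\succ0$ have distinct eigenvalues. For some $B$ of rank one there is a Lyapunov stable polygonal equilibrium whose span is not invariant under $V$. All nearby trajectories converge to polygonal equilibria.
\end{enumerate}
\end{theorem}

We prove the theorem through four lemmas. The first isolates a block of $F$ in which the derivatives of the attention coefficients do not appear.

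\begin{lemma}\label{lem:transversal}
Suppose that a spectrally stable equilibrium satisfies $Xw=0$, where $w\neq0$, $Vw=\lambda w$ and $\lambda>0$. Then $\Gamma\succ0$ and $\lambda\,\rho[\Gamma^{-1}A]\le1$.
\end{lemma}

\begin{proof}
Since $w\perp x_i$ for all $i$, the map $u\mapsto\eta=(w^Tu_i)_i$ is onto $\R^n$. By \eqref{eq:jac}, it sends $Fu$ to $(\lambda A-\Gamma)\eta$. Hence $\alpha[\lambda A-\Gamma]\le0$. This matrix has positive off-diagonal entries, so by the Perron--Frobenius theorem it has a positive eigenvector $\eta$ for the eigenvalue $\alpha[\lambda A-\Gamma]$. Thus $0<\lambda A\eta\le\Gamma\eta$ entrywise, and both claims follow.
\end{proof}

\begin{lemma}\label{lem:realize}
Part~2 of Theorem~\ref{thm:class} holds.
\end{lemma}

\begin{proof}
We stabilize a chain of tokens under a masked attention, and then remove the mask. The case $r=1$ is the principal consensus, so let $r\ge2$.

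\emph{The chain.} Put $z_1=v_1$. For $2\le i\le r$ put
\[
\tilde z_i=v_i-(V-\lambda_i)^{-1}Vz_{i-1},\qquad z_i=\frac{\tilde z_i}{\|\tilde z_i\|},\qquad a_i=\frac{\|\tilde z_i\|}{1+\|\tilde z_i\|},
\]
where the inverse is taken on $\mathcal E_{i-1}$. By induction, $z_i\in\mathcal E_i$ has nonzero components along each of $v_1,\dots,v_i$. Also
\begin{equation}\label{eq:chain}
V\big(a_iz_i+(1-a_i)z_{i-1}\big)=a_i\lambda_iz_i .
\end{equation}
Place $N_1=n-r+1$ tokens of type $1$ at $z_1$, and $N_i=1$ token of type $i$ at $z_i$ for $i\ge2$. In the masked system, the softmax of a type~$1$ token runs over type~$1$ only. That of the type~$i$ token runs over itself and type $i-1$.

The $z_i$ are independent, so the scores $s_{ik}=z_i^TBz_k$ can be prescribed freely. We let $B$ and $B^T$ vanish on $\mathcal E_r^\perp$. By \eqref{eq:chain}, the chain is an equilibrium of the masked system if
\[
s_{ii}-s_{i,i-1}=t_i:=\log\frac{N_{i-1}a_i}{1-a_i},\qquad i=2,\dots,r.
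\]

\emph{Its Jacobian.} The masked Jacobian is block triangular in the types. The first block is that of a principal consensus, so it is Hurwitz and independent of $B$. Write $P_i=I-z_iz_i^T$. By \eqref{eq:chain}, block $i$ is
\[
u\mapsto a_iP_i(V-\lambda_i)u-(1-a_i)\varphi_i(u)P_iVz_{i-1},\qquad
\varphi_i(u)=u^TB(z_i-z_{i-1})+z_i^TBu .
\]
It preserves $\mathcal E_i\cap z_i^\perp$, and on the quotient it has the negative eigenvalues $a_i(\lambda_j-\lambda_i)$, $j>i$. Parametrize $\mathcal E_i\cap z_i^\perp$ by $u=P_iw$ with $w\in\mathcal E_{i-1}$. The restriction becomes
\[
w\mapsto a_i(V-\lambda_i)w+(1-a_i)\big(z_i^Tw-\varphi_i(P_iw)\big)Vz_{i-1}.
\]
The eigenvalues of $V$ on $\mathcal E_{i-1}$ are distinct, and $Vz_{i-1}$ has no zero component there. This pair is therefore controllable. By pole placement \cite{wonham}, there are numbers $g_{ik}$ such that the block is Hurwitz whenever
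\begin{equation}\label{eq:gains}
\varphi_i(P_iz_k)=s_{ki}-s_{k,i-1}+s_{ik}-(z_k^Tz_i)(s_{ii}+t_i)=g_{ik},\qquad k<i .
\end{equation}

\emph{The scores.} Let $L$ be large. Set $s_{11}=0$, $s_{i,i-1}=s_{ii}-t_i$, and $s_{ki}=s_{kk}-L$ for $k<i$. For $k=i-1$, equation \eqref{eq:gains} determines
\[
s_{ii}=\frac{L}{1-z_{i-1}^Tz_i}+O(1).
\]
For $k\le i-2$ we have $s_{ki}=s_{k,i-1}$, and \eqref{eq:gains} determines $s_{ik}=(z_k^Tz_i)s_{ii}+O(1)$. Since $z_k^Tz_i<1$, there is $c>0$ such that $s_{ik}\le s_{ii}-cL$ for every masked pair $(i,k)$ and all large $L$. Also $\|B\|=O(L)$. The masked Jacobian $\tilde F$ has norm $O(L)$ and a Hurwitz characteristic polynomial independent of $L$. By Cramer's rule, $\|\tilde F^{-1}\|$ is bounded by a power of $L$.

\emph{Removing the mask.} Let $f$ and $\tilde f$ be the full and masked vector fields, in a fixed chart centered at the chain. On a small ball independent of $L$, each score moves by at most $cL/4$. There $f-\tilde f$ and its derivative are $O(Le^{-cL/2})$, and the second derivatives of $\tilde f$ are $O(L^2)$. For large $L$, the map $x\mapsto x-\tilde F^{-1}f(x)$ is thus a contraction of the ball of radius $e^{-cL/4}$. Its fixed point is an equilibrium of \eqref{eq:model}, with Jacobian exponentially close to $\tilde F$. The characteristic polynomial of this Jacobian tends to that of $\tilde F$, so it is Hurwitz for large $L$.

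By uniqueness and permutation symmetry, the type~$1$ tokens still coincide. The $\gamma_i$ tend to $\lambda_1$ or $a_i\lambda_i$, so the equilibrium is regular. Hence $\X$ is an $r$-dimensional invariant subspace close to $\mathcal E_r$. As $\lambda_r>\lambda_{r+1}$, it equals $\mathcal E_r$. Permuting the tokens gives $n!/N_1!$ equilibria.
\end{proof}

\begin{lemma}\label{lem:bip}
Part~3 of Theorem~\ref{thm:class} holds.
\end{lemma}

\begin{proof}
We follow the reduction of \cite{altafini}. Let $h=\frac12\log(n_1/n_2)$ and $\delta_{1,2}=\tanh(\beta_k\pm h)$. The values of $\gamma_i$ on the two groups are $\lambda_k\delta_1$ and $\lambda_k\delta_2$. Since $P_iVx_j=0$, $F$ is the direct sum of the matrices $\lambda_jA-\Gamma$, $j\ne k$. Each has the eigenvalues $-\lambda_k\delta_l$ with multiplicity $n_l-1$, $l=1,2$, together with those of
\[
M_j=\frac{\lambda_j}{2}\begin{pmatrix}1+\delta_1&1-\delta_1\\1-\delta_2&1+\delta_2\end{pmatrix}
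-\lambda_k\begin{pmatrix}\delta_1&0\\0&\delta_2\end{pmatrix}.
\]
Exponential stability forces $\lambda_k\delta_1,\lambda_k\delta_2>0$. This is clear if $n_1,n_2\ge2$. If $\lambda_2\ge0$, then some $M_j$ has $\lambda_j\ge0$, and a Hurwitz matrix with nonnegative off-diagonal entries has a negative diagonal.

Assume these signs, which means $\operatorname{sign}(\lambda_k)\beta_k>|h|$. Put
\[
\delta=\frac{\delta_1+\delta_2}2,\qquad\omega=\frac{\delta_1\delta_2}{\delta}=\frac{\cosh2\beta_k-\cosh2h}{\sinh2\beta_k}.
\]
Then $0<|\omega|\le|\delta|<1$, and
\[
\det M_j=\delta(\lambda_j-\lambda_k)(\lambda_j-\omega\lambda_k),\qquad\tr M_j=(1+\delta)\lambda_j-2\delta\lambda_k .
\]
If $\lambda_k>0$, then $\omega<2\delta/(1+\delta)<1$, so $M_j$ is Hurwitz exactly when $\lambda_j<\omega\lambda_k$. If $\lambda_k<0$, the determinant is positive exactly when $\lambda_k<\lambda_j<\omega\lambda_k$, and the trace is then negative. Imposing this for all $j\ne k$ gives $k=1$ in the first case, $k=d$ with $\lambda_d$ simple in the second, and $|\omega|>\kappa_k$ in both. The last condition is the stated inequality. Conversely, that inequality implies $|\beta_k|>|h|$.
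\end{proof}

\begin{lemma}\label{lem:poly}
Part~4 of Theorem~\ref{thm:class} holds.
\end{lemma}

\begin{proof}
Choose a unit vector $w$ orthogonal to no eigenvector of $V$. Then $w^\perp$ is not invariant under $V$. Spread the tokens equally over the $d$ vertices of a regular simplex in $w^\perp$, so that
\[
\bar x=0,\qquad C:=\frac1n\sum_ix_ix_i^T=\frac{I-ww^T}{d-1}.
\]
Let $B=(d-1)wa^T$, with $a\in w^\perp$ to be chosen. All scores vanish on the set $\mathcal M=\{x_i\perp w\text{ for all }i,\ \bar x=0\}$, so $\mathcal M$ consists of polygonal equilibria.

Put $h_i=w^Tu_i$. Since $I-C$ is invertible, the map $u\mapsto((h_i-\bar h)_i,\bar u)$ has full rank $n-1+d$. Hence $\mathcal M$ is a manifold near the simplex, and its tangent space is the kernel of this map. By \eqref{eq:jac}, $(Fu)_i=P_iV(\bar u+h_ia)$. With $G=(I-C)V$, the linearized flow satisfies
\[
\frac{d}{dt}(h_i-\bar h)=(w^TVa)(h_i-\bar h),\qquad
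\dot{\bar u}=G(I+aw^T)\bar u+\frac1n\sum_i(h_i-\bar h)P_iVa .
\]

An eigenvector of $G$ in $w^\perp$ would be an eigenvector of $V$, because $I-C$ is scalar on $w^\perp$. So the pair $(G,w^T)$ is observable. Let $c=(\det G)^{1/d}>0$. By pole placement there is $a\in\R^d$ for which $G+Gaw^T$ has characteristic polynomial $(s+c)^d$. As $d$ is even, comparing determinants gives $1+w^Ta=1$, so indeed $a\in w^\perp$. Comparing traces gives $w^TVa=w^TGa=-dc-\tr G<0$.

Thus $F$ vanishes on the tangent space of $\mathcal M$ and is Hurwitz on the quotient. A point of a manifold of equilibria with this property is Lyapunov stable, and nearby trajectories converge to points of the manifold \cite{pruss}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Only part~1 remains. By Lemma~\ref{lem:perron}, $\X$ is invariant. Let $w_1,\dots,w_r$ be an eigenbasis of $\X$. The vectors $Xw_k$ are independent eigenvectors of $\Gamma^{-1}A$, with eigenvalues $1/\theta_k$. If $\lambda>0$ is an eigenvalue on $\X^\perp$, Lemma~\ref{lem:transversal} gives $\Gamma\succ0$ and $\rho:=\rho[\Gamma^{-1}A]\le1/\lambda$. Together with \eqref{eq:hopf}, this proves \eqref{eq:select}.

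If $1/\theta_r\ne\rho$, then \eqref{eq:hopf} gives $\lambda\le|\theta_r|\tanh b$. If $1/\theta_r=\rho$, then $Xw_r$ is a Perron vector, so the numbers $w_r^Tx_i$ have one strict sign. When $r\ge2$, simplicity of $\rho$ and \eqref{eq:hopf} then give $\theta_r\le|\theta_{r-1}|\tanh b$. Finally, if $V\succeq0$, all $\theta_k$ are positive and no eigenvalue on $\X^\perp$ exceeds them, so $\X=\mathcal E_r$.
\end{proof}

\begin{remark}
Part~4 shows that regularity cannot be dropped from part~1. It also contradicts the last statement of Theorem~2 of \cite{altafini}. The argument given there moves every token along $v_1$, which in general is not tangent to the spheres. Part~3 is a refinement of the criteria in \cite{altafini,kuehn}. It proves the numerical observation of \cite{altafini} that only $v_1$ and $v_d$ occur, the latter only if $|\lambda_d|>\lambda_1$. (In the second inequality printed in \cite{altafini}, the first term should have the opposite sign.)
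\end{remark}

\section{Onset of multistability}

Let $b_*(V)$ be the infimum of $\|B\|$ over all $n\ge2$ and all $B$ for which \eqref{eq:model} has a spectrally stable equilibrium other than the two principal consensus points. For $b<b_*(V)$, every other equilibrium has a Jacobian eigenvalue with positive real part, whatever its class and whatever $n$. Put
\[
\ell=\min\{4d+3,\ 2+\log_2(nd)\}.
\]

\begin{theorem}\label{thm:onset}
Under Assumption~\ref{ass}, the following statements hold.
\begin{enumerate}
\item If $\lambda_2\le0$, then $b_*(V)=0$.
\item If $36\,\ell\,b\,\|V\|<\lambda_2$, the principal consensus points are the only spectrally stable equilibria. For $\lambda_2>0$,
\[
b_*(V)\ge\frac{\lambda_2}{36(4d+3)\|V\|},\qquad\tanh b_*(V)\le\frac{\lambda_2}{\lambda_1}.
\]
\item For each $d$ there is $\varepsilon_d>0$ such that, if $0<\lambda_2\le\varepsilon_d\lambda_1$ and $\lambda_d\ge-\lambda_2$, then
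\[
\tanh b_*(V)=\frac{\lambda_2}{\lambda_1}.
\]
\end{enumerate}
\end{theorem}

Rescaling time, we may assume $\|V\|=1$. We compare $F$ with the symmetric operator
\[
(Hu)_i=P_iV\bar u,\qquad\langle u,Hu\rangle=\bar u^TV\bar u,
\]
which has rank at most $d$.

\begin{lemma}\label{lem:crude}
Let $\|V\|=1$, $\lambda_2>0$ and $b\le\frac14$, and put $\varepsilon=9\ell b$. At a spectrally stable equilibrium other than a principal consensus,
\[
\|V\bar x\|\le\varepsilon,\qquad|\gamma_i|\le\varepsilon+3b,\qquad\lambda_2/2\le\mu_{\max}[H]\le2\varepsilon .
\]
\end{lemma}

\begin{proof}
We have $|nA_{ij}-1|\le e^{2b}-1\le3b$. Let $\eta=\|V\bar x\|$. Put $\sigma_i=1$ if $\gamma_i\ge0$ and $\sigma_i=-1$ otherwise. Since $|\gamma_i|=\|Vm_i\|$, we get $|\gamma_i-\sigma_i\eta|\le3b$. Let $S_0=H-\eta\diag(\sigma_iI)$. In \eqref{eq:jac}, replacing $\gamma_i$ by $\sigma_i\eta$ costs $3b$ in norm, and replacing $A_{ij}u_j$ by $u_j/n$ costs $3b$. The two terms containing $B$ have norms at most $b$ and $2b$. Hence $\|F-S_0\|\le9b$.

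The vectors $u_i=P_iw_{\sigma_i}$, with $w_{\pm1}\in\R^d$, form an $S_0$-invariant subspace of dimension at most $2d$. On its orthogonal complement $\bar u=0$, so the eigenvalues there are $\pm\eta$. Thus $S_0$ has at most $2d+2$ distinct eigenvalues, and Lemma~\ref{lem:kahan} gives $\mu_{\max}[S_0]\le\varepsilon$.

We claim that $\eta\le\varepsilon$. If some $\sigma_i=-1$, take $u$ supported on token $i$, with $0\neq u_i\in\mathcal E_2\cap x_i^\perp$. Its Rayleigh quotient for $S_0$ is at least $\eta$, which proves the claim in this case. Suppose instead that all $\gamma_i\ge0$. The other consensus points are not spectrally stable, so $x_i\ne x_j$ for some $i,j$. The map $z\mapsto\sum_le^{z^TBx_l}x_l/\sum_le^{z^TBx_l}$ is $b$-Lipschitz, since its derivative is a covariance matrix of unit vectors times $B^T$. Therefore
\[
\gamma_i\gamma_j\|x_i-x_j\|^2\le\|\gamma_ix_i-\gamma_jx_j\|^2\le b^2\|x_i-x_j\|^2 .
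\]
So $\min\{\gamma_i,\gamma_j\}\le b$ and $\eta\le4b\le\varepsilon$. The claim gives the bound on $\gamma_i$, and also $\mu_{\max}[H]\le\mu_{\max}[S_0]+\eta\le2\varepsilon$.

For the lower bound, let $C=\frac1n\sum_ix_ix_i^T$. Since $\tr C=1$, we have $I-C\succeq\frac12I$ on the orthogonal complement of a top eigenvector of $C$. Choose a unit vector $e\in\mathcal E_2$ in this complement. Solve $(I-C)w=e$ there, and put $u_i=P_iw$. Then $\bar u=e$, $\langle u,u\rangle=e^Tw\le2$, and $\langle u,Hu\rangle\ge\lambda_2$.
\end{proof}

We prove part~3 by contradiction. In the next three lemmas, $d$ is fixed and we consider a sequence of systems with
\begin{equation}\label{eq:seq}
\lambda_1=1,\qquad0<\lambda:=\lambda_2\to0,\qquad\lambda_d\ge-\lambda,\qquad\tanh b<\lambda .
\end{equation}
Each system has a spectrally stable equilibrium other than a principal consensus. The number $n$ may vary. The symbols $O$ and $o$ refer to this sequence and are uniform in the token index.

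Write $v=v_1$ and $V=vv^T+V'$, so that $\|V'\|=\lambda$. Put
\[
\xi_i=v^Tx_i,\quad p_i=P_iv,\quad s_i=\|p_i\|=\sqrt{1-\xi_i^2},\quad s^2=\frac1n\sum_is_i^2,
\]
\[
g=Bv/\lambda,\qquad g_1=v^Tg,\qquad\nu=v^T\bar x/\lambda .
\]
By \eqref{eq:seq}, $\|g\|\le1+o(1)$. We call token $i$ an \emph{outlier} if $s_i>\lambda^{1/4}$. For the other tokens, put $\sigma_i=\operatorname{sign}\xi_i$.

\begin{lemma}\label{lem:shape}
We have $s^2=O(\lambda)$, $\nu=O(1)$ and
\begin{equation}\label{eq:gamma}
\gamma_i/\lambda=\xi_i(\nu+x_i^Tg)+o(1).
\end{equation}
The outliers form a fraction $o(1)$ of the tokens and satisfy $\gamma_i/\lambda=o(1)$. The other tokens satisfy $\gamma_i/\lambda=g_1+\sigma_i\nu+o(1)$, and each sign $\sigma_i$ is taken by a fraction $\frac12+o(1)$ of the tokens.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:crude} gives $\mu_{\max}[H]=O(\lambda)$ and $v^T\bar x=v^TV\bar x=O(\lambda)$. For $p=(p_i)_i$ we have $v^T\bar p=s^2$ and $\|\bar p\|\le s$. So $\langle p,Hp\rangle\ge s^4-\lambda s^2$, and $s^2\le\mu_{\max}[H]+\lambda=O(\lambda)$. It follows that $\bar x=o(1)$ and that the outliers form a fraction $O(\lambda^{1/2})$. Since $\bar\xi=o(1)$, the two signs are asymptotically balanced.

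Projecting \eqref{eq:equil} onto $v^\perp$ gives $|\gamma_i|s_i=\|V'm_i\|=O(\lambda s)=O(\lambda^{3/2})$. Hence $\gamma_i/\lambda=O(\lambda^{1/4})$ for outliers. Next, $nA_{ij}=1+x_i^TB(x_j-\bar x)+O(\lambda^2)$ and $\|x_jx_j^T-vv^T\|=s_j$. These give $v^Tm_i=\lambda(\nu+x_i^Tg+o(1))$. Since $\gamma_i=\xi_iv^Tm_i+x_i^TV'm_i$, we obtain \eqref{eq:gamma}. For a token that is not an outlier, substitute $x_i=\sigma_iv+o(1)$.
\end{proof}

For an outlier, put $e_i=p_i/s_i$ and $r_i=p_i^Tg$. Define symmetric operators $\hat H=H/\lambda$, $D=\diag(D_i)$ and $S=D+\hat H$, where
\[
D_i=\begin{cases}r_ie_ie_i^T&\text{for outliers},\\-(g_1+\sigma_i\nu)I&\text{otherwise}.\end{cases}
\]
Since $\|H\|\le s^2+\lambda$ and $H$ has rank at most $d$, we have $\|\hat H\|_F=O(1)$.

\begin{lemma}\label{lem:similar}
$F/\lambda$ is similar to $S+E_b+E_f$, where $E_b$ is block diagonal in the tokens, $\|E_b\|=o(1)$ and $\|E_f\|_F=o(1)$.
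\end{lemma}

\begin{proof}
Call an operator negligible if it has the form $E_b+E_f$. We examine the terms of \eqref{eq:jac}, divided by $\lambda$.

The difference between $[A_{ij}P_iVP_j]/\lambda$ and $\hat H$ has blocks of norm $O((s_is_j+\lambda)/n)$. The term containing $x_i^TBu_j$ has blocks of norm $O((s_i+\lambda)/n)$. Both have Frobenius norm $o(1)$. The term containing $u_i^TBx_j$ is block diagonal. Since $\sum_jA_{ij}x_jx_j^T=vv^T+O(s)$, its blocks are $p_i(P_ig)^T+o(1)$. These blocks are $o(1)$ unless $i$ is an outlier. For an outlier,
\[
p_i(P_ig)^T=r_ie_ie_i^T+p_iw_i^T,\qquad w_i\in\mathcal W_i:=x_i^\perp\cap e_i^\perp,\quad\|w_i\|=O(1).
\]
By Lemma~\ref{lem:shape}, $F/\lambda$ therefore equals $S+N$ plus a negligible operator. Here $N$ is block diagonal, with blocks $p_iw_i^T$ at the outliers and zero elsewhere.

Let $\Pi_{\mathcal W}$ be the orthogonal projection onto the sum of the spaces $\mathcal W_i$ of the outliers. As $\mathcal W_i\perp v$, the $\mathcal W_i$-component of $(\hat Hu)_i$ has norm at most $\|V'\bar u\|/\lambda\le\|\bar u\|$. The outliers form a fraction $o(1)$, so $\|\Pi_{\mathcal W}\hat H\|=o(1)$. By the rank bound, also $\|\Pi_{\mathcal W}\hat H\|_F=o(1)$.

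Conjugate by the block diagonal operator $T=I+(t-1)\Pi_{\mathcal W}$, $t\geq1$. Then
\[
TDT^{-1}=D,\qquad TNT^{-1}=N/t,\qquad\|T\hat HT^{-1}-\hat H\|_F=O(t\|\Pi_{\mathcal W}\hat H\|_F),
\]
and the other errors grow by a factor of at most $t$. Letting $t\to\infty$ slowly enough proves the lemma.
\end{proof}

\begin{lemma}\label{lem:top}
$\ \frac12-g_1+\sqrt{\frac14+\nu^2}-o(1)\le\mu_{\max}[S]\le o(1)$.
\end{lemma}

\begin{proof}
Let $c_+^2+c_-^2=2$. Take $u_i=0$ at the outliers and $u_i=c_{\sigma_i}P_iv_2$ elsewhere. Then $\langle u,u\rangle=1+o(1)$ and $\bar u=\frac12(c_++c_-)v_2+o(1)$. Since $V\succeq V'$,
\[
\langle u,Su\rangle\ge\tfrac14(c_++c_-)^2-g_1-\tfrac12\nu(c_+^2-c_-^2)-o(1).
\]
Maximizing over $c_\pm$ gives the lower bound.

Suppose the upper bound fails. Along a subsequence, $g_1$ and $\nu$ converge and $\mu_{\max}[S]\to h>0$. By the lower bound, $h\ge\lim(|\nu|-g_1)+\frac12$. So we can fix constants with
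\[
\max\{0,\lim(|\nu|-g_1)\}<\tau_0<\tau_1<\tau_2<h .
\]

Consider an outlier with $r_i>\tau_0$. Its block of $D+E_b$ is $r_ie_ie_i^T+o(1)$. This block has a simple real eigenvalue $r_i+o(1)$, uniformly separated from its other eigenvalues. A real similarity $I+o(1)$ therefore splits it along $\R e_i\oplus\mathcal W_i$. Applying these similarities changes $\hat H$ by $o(1)$ in Frobenius norm, which we absorb into $E_f$. We also absorb the changes of the $r_i$ into $D$, which changes $S$ by $o(1)$ in norm.

Let $\Pi_0$ be the orthogonal projection onto the complement of these directions $e_i$. We now have $E_b=\Pi_0E_b\Pi_0$. Moreover, $\Pi_0$ commutes with $D$, and $D\preceq\tau_0I$ on its range.

Let $\Pi$ be the spectral projection of $S$ for the eigenvalues $\ge\tau_1$. If $S\phi=\mu\phi$ with $\mu\ge\tau_1$, then $(\mu-D)\Pi_0\phi=\Pi_0\hat H\phi$. So $\|\Pi_0\phi\|\le\|\hat H\phi\|/(\tau_1-\tau_0)$. Summing squares over an orthonormal eigenbasis gives $\|\Pi_0\Pi\|_F=O(1)$. Hence $E_b\Pi$ and $\Pi E_b$ have Frobenius norm $o(1)$.

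It follows that $F/\lambda-\tau_2I$ is similar to
\[
\Pi(S-\tau_2I)\Pi\ \oplus\ (I-\Pi)(S+E_b-\tau_2I)(I-\Pi)
\]
plus an operator of Frobenius norm $o(1)$. Both summands are bounded. The first is symmetric, with top eigenvalue tending to $h-\tau_2>0$. The second eventually has a negative semidefinite symmetric part. Lemma~\ref{lem:dilation} gives $\alpha[F/\lambda]>\tau_2>0$, contrary to spectral stability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onset}]
Take $B=bv_1v_1^T$ and $n_1=n_2\ge2$. By Theorem~\ref{thm:class}, the bipartite consensus along $v_1$ is exponentially stable when $1<\cosh2b-\kappa_1\sinh2b$, that is, when $\tanh b>\kappa_1$. This proves part~1 and the upper bound on $b_*$. The rest of part~2 is the inequality $\lambda_2\le4\varepsilon=36\ell b$ of Lemma~\ref{lem:crude}.

If part~3 fails for some $d$, there is a sequence as in \eqref{eq:seq}. Since $g_1\le\|g\|\le1+o(1)$, Lemma~\ref{lem:top} forces
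\[
\nu=o(1),\qquad g=v+o(1).
\]

Suppose that along a subsequence there is an outlier $i$. Then $1/n=o(1)$, because the outliers form a fraction $o(1)$. The vector equal to $e_i$ at token $i$ and zero elsewhere has Rayleigh quotient at least $r_i-1/n$ for $S$. Since $r_i=s_i^2+o(1)$, Lemma~\ref{lem:top} gives $s_i=o(1)$. Then \eqref{eq:gamma} gives $\gamma_i/\lambda=1+o(1)$, whereas outliers have $\gamma_i/\lambda=o(1)$. So eventually there are no outliers.

By Lemma~\ref{lem:shape}, $\gamma_i=\lambda(1+o(1))$ for all $i$. Thus $\Gamma\succ0$ and $\rho:=\rho[\Gamma^{-1}A]=(1+o(1))/\lambda$. Since $Xv_1\ne0$, Lemma~\ref{lem:perron} shows that $1$ is an eigenvalue of $\Gamma^{-1}A$. It differs from $\rho$, so \eqref{eq:hopf} gives
\begin{equation}\label{eq:last}
1\le\rho\tanh b<\rho\lambda .
\end{equation}
If $Xv_2\ne0$, then $1/\lambda$ is also an eigenvalue, and by \eqref{eq:last} it differs from $\rho$. This would give $1/\lambda\le\rho\tanh b=O(1)$, which is impossible. Hence $Xv_2=0$. Lemma~\ref{lem:transversal} now gives $\rho\lambda\le1$, contradicting \eqref{eq:last}.
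\end{proof}

The two theorems have the following limitations.
\begin{itemize}
\item They concern equilibria. We do not prove that almost all trajectories converge when $b<b_*(V)$.
\item The constant $\varepsilon_d$ is not explicit. Outside the range of part~3 of Theorem~\ref{thm:onset}, our bounds on $\tanh b_*$ differ by a factor of order $d\|V\|/\lambda_1$.
\item For a given $B$ of large norm, Theorem~\ref{thm:class} restricts the regular stable clustering equilibria but does not list them.
\end{itemize}

\section{Examples}

\begin{example}
A polygonal equilibrium can be exponentially stable. Let $d=2$, let $n$ be even, and take
\[
V=\begin{pmatrix}0&1\\1&-1\end{pmatrix},\qquad B=\begin{pmatrix}0&0\\-1&0\end{pmatrix}.
\]
The eigenvalues of $V$ are $(-1\pm\sqrt5)/2$, so Assumption~\ref{ass} holds. Put half of the tokens at $(1,0)^T$ and half at $(-1,0)^T$. All scores vanish and all $m_i=0$. For $u_i=(0,\eta_i)^T$, \eqref{eq:jac} reads $\dot\eta_i=-\eta_i-\bar\eta$, with eigenvalues $-1$ and $-2$.
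\end{example}

\begin{example}
Let $\lambda_k=k^{-a}$ with $a>0$, and consider a regular, spectrally stable equilibrium with $r=\dim\X<d$. Then $\X=\mathcal E_r$, and \eqref{eq:select} gives $\sum_{k\le r}(k/(r+1))^a\le e^{2b}$. Hence
\[
r\le2^a(a+1)e^{2b},
\]
independently of $n$ and $d$. All ratios $\lambda_{k+1}/\lambda_k$ are at least $2^{-a}$. So if $\tanh b<2^{-a}$, part~1 of Theorem~\ref{thm:class} shows that the equilibrium is a principal consensus. By part~3, the constant $2^{-a}$ cannot be increased.
\end{example}

\section{Extensions of the model}

\begin{itemize}
\item \emph{Inverse temperature.} A factor $\beta>0$ in the scores replaces $b$ by $\beta\|Q^TK\|$. Theorem~\ref{thm:onset} thus bounds, and in the range of part~3 determines, the inverse temperature below which multistability is impossible for all $Q,K$ with a given $\|Q^TK\|$.
\item \emph{Nonsymmetric value matrices.} The invariance of $\X$ and the inequalities \eqref{eq:select} hold for every real $V$, with $\lambda$ any real positive eigenvalue of $V$ on $\R^d/\X$. Indeed, Lemma~\ref{lem:transversal} needs only a left eigenvector orthogonal to the tokens. Also, $\Gamma^{-1}AXV^T=X$ shows that the numbers $1/\theta_k$ are eigenvalues of $\Gamma^{-1}A$, counted with multiplicity.
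\end{itemize}

\section{Conclusion}

At a regular equilibrium of self-attention, the reciprocals of the value eigenvalues used by the tokens belong to the spectrum of $\Gamma^{-1}A$. Stability bounds the spectral radius of this same matrix by the reciprocal of any unused positive eigenvalue. Comparing the two facts shows that stable clusters occupy dominant subspaces of $V$. Together with a perturbation argument that is uniform in the number of tokens, it also locates the onset of multistability. It remains open how far the formula $\tanh b_*=\lambda_2/\lambda_1$ extends, and whether almost every trajectory reaches consensus below $b_*$.

\end{document}
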